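# Random Scalarization, Convergence and Sharp Hölder Exponents in Compact-Valued Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stability through scalarization for set optimization problems ordered by the Minkowski difference. The limit problem has a compact feasible set and a Hausdorff continuous, compact-valued objective. We construct a sequence of random monotone scalar functions such that, for each given problem, almost surely every function selects exactly one minimal value, the selected values are dense among the minimal values, and each selection is stable under all compact-valued Hausdorff perturbations. Consequently, suitably growing finite families of perturbed scalar problems recover the closure of the family of minimal values. No convexity, domination or growth condition is needed. For values in a prescribed ball of $\mathbb R^d$, a perturbation of size $\delta$ moves each selected value by $O((\delta\log^4(1/\delta))^{\alpha})$. Here $\alpha=1/(d+1)$ in general, and $\alpha=2/(d+1)$ if the limit objective is convex-valued. The first exponent, and for $d\geqslant2$ the second, cannot be increased by any choice of weak minimal values. In infinite dimensions no universal rate exists.

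**Keywords** Set optimization · Minkowski difference · Painlevé–Kuratowski convergence · Random scalarization · Hölder stability

**Mathematics Subject Classification** 49J53 · 90C31 · 90C29

## 1 Introduction

A basic question in set optimization is whether solutions computed from perturbed data approach solutions of the original problem. It has been studied in the image space [1] and in the given space [2, 3]. Sufficient conditions often involve generalized convexity, or converse and domination properties (see [4]). Khushboo and Lalitha [5] proved convergence of solutions of scalar problems for a unified preference relation. More recently, Peng et al. [6] treated orders induced by improvement sets, and Han [7] obtained Lipschitz estimates for scalarizing functionals and stability of approximate weak solutions for the lower set less relation.

For the partial order of Karaman et al. [8], which is defined by the Minkowski difference, Ansari et al. [9] derived convergence results from Lipschitz-type and quasiconnectedness assumptions. Karuna and Lalitha [10] avoided generalized convexity by using an order topology $\tau$, modelled on that of Geoffroy [11]. Their main result [10, Theorem 14], the scalarized form of [10, Theorem 6], states that

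$$\mathrm{SEff}(\mathcal F)\subseteq \mathrm{Li}(W_n)\subseteq \mathrm{Ls}(W_n)\subseteq \mathrm{WEff}(\mathcal F).\tag{1}$$

The outer sets consist of the strict and the weak efficient solutions. The set $W_n$ is the union of the solution sets of perturbed scalar problems, one for each feasible point. The assumptions are compact values, convergence of the feasible sets within a compact set, $\tau$-convergence of the objectives and a domination property.

This result identifies no limit and gives no rate. Moreover, we show that a $\tau$-convergent sequence of compact sets eventually consists of translates of its limit. Thus (1) does not cover perturbations that change the shape of the values, and it is false under Hausdorff convergence.

We overcome these limitations by changing the scalarization. For compact-valued problems whose feasible sets converge within a compact set, we replace $\tau$-convergence by Hausdorff convergence and drop the domination property. We use finitely many scalar problems at each stage, their number being limited in terms of a bound on the perturbation. In the image space we obtain an exact limit, namely the closure of the family of minimal values. In the given space the limit is exact when the objective is injective. In $\mathbb R^d$ we determine the best Hölder exponent for each scalar problem, leaving a logarithmic gap. The scalar functions are random, and the conclusions hold outside a null event that depends on the limit problem but not on the perturbations. This dependence is unavoidable.

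Randomization has been used for related purposes before. Random scalarizations serve to explore Pareto fronts in [12]. Klemenc and Scagliotti [13] showed that, for finitely many objectives and almost every weight, all minimizing sequences of a weighted sum have the same limiting objective vector. Random perturbations and randomly shifted grids stabilize minimizers in online optimization [14]. A compact set, however, carries infinitely many criteria, and the number that matter grows as the accuracy increases. Our main tool is a monotone, nonlinear version of the isolation lemma of Mulmuley et al. [15], whose loss is almost linear in the number of criteria.

Section 2 fixes notation and describes $\tau$-convergence. Section 3 constructs the scalar functions and proves the basic estimate. Section 4 establishes convergence in both spaces. Section 5 treats rates and their optimality, and Sect. 6 concludes.

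## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}K$ with $\|e\|=1$. Let $\mathcal C(Y)$ be the space of nonempty compact subsets of $Y$ with the Hausdorff metric $h$. The Hausdorff distance between nonempty subfamilies of $(\mathcal C(Y),h)$ is denoted by $H$. A *$\delta$-minimizer* of a function is a point whose value exceeds the infimum by at most $\delta$. We put $\operatorname{clip}(t):=\min\{1,\max\{0,t\}\}$.

The relations of [8] can be written as

$$A\preceq^m B\iff B-v\subseteq A\ \text{ for some }v\in K,$$
$$A\prec^m B\iff B-v\subseteq A\ \text{ for some }v\in\operatorname{int}K.$$

If $A$ is nonempty and bounded, then $A+v\subseteq A$ forces $v=0$, by iteration. Since $K$ is pointed, it follows that $\preceq^m$ is a partial order on $\mathcal C(Y)$. A real function $f$ is *$m$-increasing* if $A\preceq^m B$ implies $f(A)\leqslant f(B)$.

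Consider the problems

$$(\mathrm P)\quad \operatorname{Min}F(x)\ \text{ s.t. }x\in S,\qquad\qquad(\mathrm P_n)\quad\operatorname{Min}F_n(x)\ \text{ s.t. }x\in S_n,$$

where $S,S_n\subseteq X$ are nonempty and $F,F_n$ take values in $\mathcal C(Y)$. Put $\mathcal F:=\{F(x):x\in S\}$ and $\mathcal F_n:=\{F_n(x):x\in S_n\}$.

The family $\mathrm{Min}(\mathcal F)$ consists of the $\preceq^m$-minimal members of $\mathcal F$. The family $\mathrm{WMin}(\mathcal F)$ consists of those $B\in\mathcal F$ for which no $A\in\mathcal F$ satisfies $A\prec^mB$. Their preimages in $S$ are $\mathrm{Eff}(\mathcal F)$ and $\mathrm{WEff}(\mathcal F)$. A point $x\in S$ belongs to $\mathrm{SEff}(\mathcal F)$ if $u\in S$ and $F(u)\preceq^mF(x)$ imply $u=x$. We have $\mathrm{SEff}(\mathcal F)\subseteq\mathrm{Eff}(\mathcal F)\subseteq\mathrm{WEff}(\mathcal F)$. The lower and upper Painlevé–Kuratowski limits, which are closed sets, are denoted by Li and Ls.

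**Definition 1** Let $D$ be a metric on $\mathcal C(Y)$. We say that $(\mathrm P_n)$ *$D$-converges* to $(\mathrm P)$ if the following conditions hold:

(a) $\mathrm{Li}(S_n)=\mathrm{Ls}(S_n)=S$;

(b) some compact subset of $X$ contains $S_n$ for all large $n$;

(c) $D(F_{n_i}(x_i),F(x))\to0$ whenever $n_1<n_2<\cdots$, $x_i\in S_{n_i}$ and $x_i\to x\in S$.

**Remark 1** The counterpart of (c) in [10] asks only for a convergent subsequence of values. The proofs there apply it to subsequences of the problems as well, which amounts to (c). This reading is necessary. Indeed, (1) fails for $K=\mathbb R_+$, $S_n=S=\{0,1\}$ and $F(x)=\{x\}$, if $F_n=F$ for even $n$ and $F_n(x)=\{1-x\}$ for odd $n$.

**Lemma 1** *If $(\mathrm P_n)$ $D$-converges to $(\mathrm P)$, then $S$ is compact and $F$ is $D$-continuous on $S$. If $D=h$, then $H(\mathcal F_n,\mathcal F)\to0$.*

*Proof* Compactness follows from (a) and (b). Let $x_i\to x$ in $S$. By (a) and (c), there are $n_1<n_2<\cdots$ and $u_i\in S_{n_i}$ such that $\|u_i-x_i\|<1/i$ and $D(F_{n_i}(u_i),F(x_i))<1/i$. Since $u_i\to x$, condition (c) gives $D(F(x_i),F(x))\to0$.

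Let $D=h$. Every sequence $x_i\in S_{n_i}$ has a subsequence converging to a point of $S$, so (c) gives $\sup_{B\in\mathcal F_n}\operatorname{dist}(B,\mathcal F)\to0$. By (a) and (c), the $1$-Lipschitz functions $\operatorname{dist}(\cdot,\mathcal F_n)$ tend to zero pointwise on the compact family $\mathcal F$. Hence they do so uniformly. ∎

The topology $\tau$ of [10] is generated by the intervals $(W;W'):=\{B:W\prec^mB\prec^mW'\}$ of nonempty subsets of $Y$. To describe it, we use the order unit norm

$$\|y\|_e:=\inf\{t>0:te\pm y\in K\}.$$

This norm is continuous on $Y$, and $\|y\|_e<\varepsilon$ if and only if $\varepsilon e\pm y\in\operatorname{int}K$. The cone $K$ is closed for $\|\cdot\|_e$ and has the same interior.

**Lemma 2** *On $\mathcal C(Y)$, the topology $\tau$ is induced by the metric $d_\tau$ given by $d_\tau(A,A+y)=\min\{1,\|y\|_e\}$, and $d_\tau(A,B)=1$ if $B$ is not a translate of $A$.*

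*Proof* Let $B\in(A-\varepsilon e;A+\varepsilon e)$. There are $v,v'\in\operatorname{int}K$ with

$$A+\varepsilon e-v'\subseteq B\subseteq A-\varepsilon e+v.$$

Boundedness of $A$ gives $\varepsilon e-v'=v-\varepsilon e=:y$. Thus $B=A+y$ and $\|y\|_e<\varepsilon$. Conversely, any interval containing $A$ contains $A+y$ for all sufficiently small $\|y\|_e$, because $\operatorname{int}K$ is $\|\cdot\|_e$-open. ∎

The next example shows what happens to (1) when shapes are allowed to change. We use the identity $W_n=\mathrm{WEff}(\mathcal F_n)$, valid for compact-valued maps [10, Theorem 9(i)].

**Example 1** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $S_n=S=[-1,1]$. With $x^+=\max\{x,0\}$, put

$$F(x)=[x,\,x+x^+],\qquad F_n(x)=[x,\,x+x^++(x+1)/n].$$

Then $(\mathrm P_n)$ $h$-converges to $(\mathrm P)$. For compact intervals, $A\preceq^mB$ means that $\min A\leqslant\min B$ and $A$ is at least as long as $B$. For $\prec^m$ the first inequality is strict. Therefore every feasible point of $(\mathrm P_n)$ is efficient, and

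$$W_n=[-1,1],\qquad \mathrm{SEff}(\mathcal F)=\mathrm{WEff}(\mathcal F)=\{-1\}\cup(0,1].$$

So (1) fails. Since the last set is not closed, no other sequence of sets satisfies (1) here either. A closure must appear in the upper bound.

For $A,B\in\mathcal C(Y)$, define

$$q(A,B):=\inf_{v\in K}\max_{b\in B}\operatorname{dist}(b-v,A).$$

**Lemma 3** *For $A,B,Z\in\mathcal C(Y)$, the following assertions hold:*

(i) *$q(A,B)\leqslant h(A,B)$ and $q(A,Z)\leqslant q(A,B)+q(B,Z)$.*

(ii) *$q(A,B)=0$ if and only if $A\preceq^mB$.*

(iii) *$q(\cdot,Z)$ is $m$-increasing and $1$-Lipschitz.*

*Proof* (i) Take $v=0$ for the first inequality. The second follows from $K+K\subseteq K$ and

$$\max_{z\in Z}\operatorname{dist}(z-v'-v,A)\leqslant\max_{z\in Z}\operatorname{dist}(z-v',B)+\max_{b\in B}\operatorname{dist}(b-v,A).$$

(ii) Let $q(A,B)=0$ and let $(v_i)$ be a minimizing sequence. For fixed $b\in B$ we have $\operatorname{dist}(b-v_i,A)\to0$. Since $A$ is compact, a subsequence of $(v_i)$ converges to some $v\in K$, and $B-v\subseteq A$. The converse is immediate.

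(iii) This follows from (i) and (ii). ∎

## 3 Construction of Random Scalar Functions

We begin with the isolation lemma. Its proof uses the classical race of exponential variables, also known as the Gumbel-max trick (see [16]). Integer vectors are ordered coordinatewise, and $|y|_1$ denotes the $\ell^1$-norm.

Let $b,\nu\in\mathbb N$ and $\beta\geqslant2+\log\nu$. Put $Q:=\{0,\dots,b\}^\nu$ and $L:=\beta(b\nu+2)$. Take independent exponential random variables $\xi_y$, $y\in Q$, of mean one, and define

$$g(z):=\min_{y\in Q,\ y\geqslant z}\bigl(\beta|y|_1+\log\xi_y\bigr),\qquad G(z):=\operatorname{clip}\frac{g(z)+\beta}{L}.\tag{2}$$

Both functions are nondecreasing on $Q$.

**Lemma 4** *Let $\Psi:Q\to\mathbb R\cup\{+\infty\}$ be a fixed function, not identically $+\infty$, and let $0<\gamma\leqslant1$. The probability that $\Psi+G$ has more than one $\gamma/L$-minimizer is at most $\gamma+6\nu\exp(-\beta)$.*

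*Proof* We first consider $\gamma$-minimizers of $\Psi+g$. Put

$$\bar\Psi(y):=\min_{z\leqslant y}\Psi(z),\qquad w_y:=\exp(-\bar\Psi(y)-\beta|y|_1),\qquad w:=\sum_{y\in Q}w_y,$$

and $T_y:=\xi_y/w_y$, with $T_y=+\infty$ if $w_y=0$. Interchanging minima gives $\min(\Psi+g)=\min_y\log T_y$. For $a\geqslant1$ and $w_y>0$, independence yields

$$\mathbb P(T_{y'}>aT_y\text{ for all }y'\neq y)=\frac{w_y}{w_y+a(w-w_y)}\geqslant\frac{w_y}{aw}.$$

Taking $a=1$, we see that the minimizer $y^*$ of $T_y$ is almost surely unique, with $\mathbb P(y^*=y)=w_y/w$. Taking $a=\exp\gamma$ and summing over $y$, we obtain, with probability at least $\exp(-\gamma)\geqslant1-\gamma$,

$$\log T_y>\log T_{y^*}+\gamma\quad\text{for all }y\neq y^*.\tag{3}$$

If $y_i\geqslant1$, let $y^{(i)}$ be obtained from $y$ by lowering its $i$th coordinate by one. Call $y$ *slack* if $w_y>0$ and $\bar\Psi(y^{(i)})\leqslant\bar\Psi(y)+1$ for some such $i$. In that case $w_y\leqslant\exp(1-\beta)w_{y^{(i)}}$. Each map $y\mapsto y^{(i)}$ is injective, so

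$$\mathbb P(y^*\text{ is slack})\leqslant\nu\exp(1-\beta).$$

Suppose that (3) holds and $y^*$ is not slack. Let $z$ be a $\gamma$-minimizer of $\Psi+g$, and let $y\geqslant z$ attain the minimum in (2). Then

$$\log T_y\leqslant\Psi(z)+\beta|y|_1+\log\xi_y\leqslant\log T_{y^*}+\gamma.$$

Hence $y=y^*$ and $\Psi(z)\leqslant\bar\Psi(y^*)+\gamma$. If $z\neq y^*$, then $z\leqslant(y^*)^{(i)}$ for some $i$, which makes $y^*$ slack. Thus $z=y^*$.

It remains to account for the clipping. We have

$$\mathbb P(\min g<-\beta)\leqslant\sum_{y\in Q}\exp(-\beta-\beta|y|_1)\leqslant\frac{\exp(-\beta)}{(1-\exp(-\beta))^{\nu}}\leqslant2\exp(-\beta).$$

Since $\max g=g(b,\dots,b)$, also $\mathbb P(\max g>L-\beta)=\exp(-\exp\beta)\leqslant\exp(-\beta)$. Outside these two events, $L(\Psi+G)=L\Psi+g+\beta$. Applying the first part to $L\Psi$, we bound the total exceptional probability by $\gamma+\nu\exp(1-\beta)+3\exp(-\beta)$, which proves the lemma. ∎

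**Remark 2** For $b=1$ and a fixed failure probability, the linear weights of [15], normalized to have range in $[0,1]$, guarantee a gap of order $\nu^{-2}$. Lemma 4 gives order $(\nu\log\nu)^{-1}$ and preserves monotonicity. This gain produces the optimal exponents in Sect. 5.

A sequence $(Z_j)$ in $\mathcal C(Y)$ is a *reference sequence* for a family if every member of the family is the limit of a subsequence of $(Z_j)$. Every compact family has one. We call $(Z_j)$ *universal* if it is a reference sequence for $\mathcal C(Y)$. If $Y$ is separable, a universal sequence is obtained by listing, infinitely often, each nonempty finite subset of a countable dense set.

Fix a sequence $(Z_j)$ and put $\theta_i(A):=\min\{1,q(A,Z_i)\}$. If $A$ and $B$ are limits of subsequences of $(Z_j)$, then

$$\theta_i(A)=\theta_i(B)\text{ for all }i\quad\Longrightarrow\quad A=B.\tag{4}$$

Indeed, along a subsequence with $Z_i\to B$ we have $\theta_i(B)\to0$, hence $q(A,Z_i)\to0$. Lemma 3 gives $A\preceq^mB$, and the reverse relation follows by symmetry.

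**Definition 2** A *test system* is a sequence of maps $f^k:\mathcal C(Y)\to[0,1]^{\nu_k}$, $k\in\mathbb N$, such that

(a) each component of $f^k$ is $m$-increasing and $1$-Lipschitz;

(b) $\log\nu_k=O(k)$;

(c) $f^k=(\theta_1,\dots,\theta_k)$ whenever $k$ is divisible by $3$.

One may take $f^k=(\theta_1,\dots,\theta_k)$ for every $k$. The freedom at the other indices is used only in Sect. 5.

Fix a test system and put

$$b_k:=2^{k+2},\qquad\beta_k:=2k+\log\nu_k,\qquad L_k:=\beta_k(b_k\nu_k+2).$$

Let $G_k$ be the random function (2) with parameters $b_k,\nu_k,\beta_k$, and let $\sigma$ be uniform on $[1,2]$. We take $\sigma,G_1,G_2,\dots$ independent. For $s\in[0,3]$, define

$$z_k(A,s):=\bigl(\lceil2^k(f^k_i(A)+s)\rceil\bigr)_{i\leqslant\nu_k},\qquad\Phi(A,s):=\sum_{k=1}^\infty k^{-3/2}G_k(z_k(A,s)).$$

The series converges uniformly, and $0\leqslant\Phi\leqslant3$. Our scalar functions are

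$$J_j(A):=\psi_j(A)+\Phi(A,\sigma),\qquad\text{where }\ \psi_j(A):=j\,q(A,Z_j)+\sum_{i=1}^\infty2^{-i}\theta_i(A).\tag{5}$$

The function $\psi_j$ is $2j$-Lipschitz, and

$$j\,q(A,Z_j)\leqslant J_j(A)\leqslant j\,q(A,Z_j)+4.\tag{6}$$

**Lemma 5** *For every realization, the following assertions hold:*

(i) *$J_j$ is $m$-increasing and lower semicontinuous.*

(ii) *If $h(A,B)\leqslant t$ and $0\leqslant s\leqslant s+t\leqslant3$, then $\Phi(A,s)\leqslant\Phi(B,s+t)$.*

(iii) *If $(Z_j)$ is universal, then every minimizer of $J_j$ on a family is a minimal member of that family.*

*Proof* Monotonicity and (ii) follow from Lemma 3(iii), Definition 2(a) and the monotonicity of $G_k$. For fixed $k$ and $A$, we have $z_k(B,\sigma)\geqslant z_k(A,\sigma)$ for all $B$ near $A$. Each term of $\Phi(\cdot,\sigma)$ is therefore lower semicontinuous, and so is the sum. Finally, let $A\preceq^mB$ and $A\neq B$. If $(Z_j)$ is universal, (4) gives $\theta_i(A)<\theta_i(B)$ for some $i$, whence $J_j(A)<J_j(B)$. ∎

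Let $\mathcal F$ be compact. For $\delta>0$, let $\mathcal T_j(\delta)$ consist of all sets that are $\delta$-minimizers of $J_j$ on some nonempty family $\mathcal G\subseteq\mathcal C(Y)$ with $H(\mathcal G,\mathcal F)\leqslant\delta$. Thus $\mathcal T_j(\delta)$ accounts for all perturbations of size $\delta$ at once, and it increases with $\delta$. Put

$$r_{jk}:=\frac1{j^4k^3L_k}.$$

**Proposition 1** *If $\mathcal F$ is compact, then almost surely there exist $c,k_0\in\mathbb N$ such that*

$$\|f^k(B)-f^k(B')\|_\infty\leqslant2^{-k}\tag{7}$$

*for all $k\geqslant k_0$, $j\leqslant2^k$ and $B,B'\in\mathcal T_j(r_{jk}/c)$.*

*Proof* We first note that the infima below are jointly measurable in the shift and the functions $G_i$. Fix a family and integer vectors $\zeta_1,\dots,\zeta_l$. Let $u(s)$ be the infimum of $\psi_j(A)$ over those members with $z_i(A,s)=\zeta_i$ for all $i\leqslant l$, where $\inf\emptyset=+\infty$. Each set $\{u<a\}$ is the trace on $[0,3]$ of a union of nondegenerate half-open intervals, and hence is Borel. After truncating $\Phi$ at index $l$, each infimum in question is a finite minimum of such functions plus finite sums of terms $i^{-3/2}G_i(\zeta_i)$. Uniform convergence gives the claim.

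*Step 1: the effect of the shift.* Put

$$V_j(s):=\inf_{A\in\mathcal F}\bigl(\psi_j(A)+\Phi(A,s)\bigr).$$

Fix the functions $G_k$. Then $V_j$ is nondecreasing and $V_j(3)-V_j(0)\leqslant3$. For $\lambda>0$, consider the set of $s\in[1,2]$ such that $V_j(s+t)-V_j(s-t)>\lambda t$ for some $t\in(0,1]$. By monotonicity it suffices to consider rational $t$, so this set is measurable.

By the Vitali covering lemma, the set is covered by the fivefold enlargements of countably many disjoint intervals $[s_i-t_i,s_i+t_i]$ satisfying this inequality. Since $\lambda\sum_it_i\leqslant3$, its measure is at most $30/\lambda$. Take $\lambda=Cj^2$, sum over $j$ and let $C\to\infty$. By Fubini's theorem, almost surely there is a finite $C$ with

$$V_j(\sigma+t)-V_j(\sigma-t)\leqslant Cj^2t\qquad(j\in\mathbb N,\ 0<t\leqslant1).\tag{8}$$

*Step 2: isolation at each scale.* Let $\mathcal N(\delta):=\{B\in\mathcal C(Y):\operatorname{dist}(B,\mathcal F)\leqslant\delta\}$. Fix $c,j,k\in\mathbb N$ and put $\mathcal N:=\mathcal N(r_{jk}/c)$, which is a deterministic family. Define

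$$\Psi(z):=k^{3/2}\inf\Bigl\{\psi_j(A)+\sum_{i\neq k}i^{-3/2}G_i(z_i(A,\sigma)):A\in\mathcal N,\ z_k(A,\sigma)=z\Bigr\}.$$

This function is independent of $G_k$, and $\min(\Psi+G_k)=k^{3/2}\inf_{\mathcal N}J_j$. Put $\gamma:=j^{-2}k^{-3/2}$. If $B$ is a $j^2r_{jk}$-minimizer of $J_j$ on $\mathcal N$, then $z_k(B,\sigma)$ is a $\gamma/L_k$-minimizer of $\Psi+G_k$.

Apply Lemma 4 conditionally on $\sigma$ and $(G_i)_{i\neq k}$. Outside an event of probability at most $j^{-2}k^{-3/2}+6\exp(-2k)$,

$$z_k(\cdot,\sigma)\text{ is constant on the }j^2r_{jk}\text{-minimizers of }J_j\text{ on }\mathcal N(r_{jk}/c).\tag{9}$$

These probabilities are summable over the pairs $(j,k)$ with $j\leqslant2^k$. By the Borel–Cantelli lemma, almost surely every $c\in\mathbb N$ admits a $k_0$ such that (9) holds for all $k\geqslant k_0$ and $j\leqslant2^k$.

*Step 3: arbitrary perturbations.* Fix a realization with both properties, and an integer $c\geqslant2C+7$. Let $\delta:=r_{jk}/c$, so that $\delta\leqslant1/2$. Let $B\in\mathcal T_j(\delta)$, with associated family $\mathcal G$. Every member of $\mathcal F$ is within $2\delta$ of a member of $\mathcal G$. Hence Lemma 5(ii) gives

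$$J_j(B)\leqslant V_j(\sigma+2\delta)+4j\delta+\delta.$$

Every member of $\mathcal N(\delta)$ is within $\delta$ of a member of $\mathcal F$, so

$$\inf_{\mathcal N(\delta)}J_j\geqslant V_j(\sigma-2\delta)-2j\delta.$$

By (8), $J_j(B)-\inf_{\mathcal N(\delta)}J_j\leqslant(2C+7)j^2\delta\leqslant j^2r_{jk}$. Also $B\in\mathcal N(\delta)$. For $k\geqslant k_0$ and $j\leqslant 2^k$, (9) now shows that $z_k(\cdot,\sigma)$ is constant on $\mathcal T_j(\delta)$. This implies (7). ∎

## 4 Stability Using Random Scalarization

We first work in the image space. Let $\Omega_{\mathcal F}$ be an event of probability one on which the conclusion of Proposition 1 holds.

**Theorem 1** *Let $\mathcal F$ be compact and let $(Z_j)$ be a reference sequence for $\mathcal F$. On $\Omega_{\mathcal F}$, the following assertions hold:*

(i) *Each $J_j$ has exactly one minimizer $M_j$ on $\mathcal F$, and $M_j\in\mathrm{Min}(\mathcal F)$.*

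(ii) *The family $\{M_j:j\in\mathbb N\}$ is dense in $\mathrm{Min}(\mathcal F)$.*

(iii) *Put $\rho_j(\delta):=\sup\{h(B,M_j):B\in\mathcal T_j(\delta)\}$. If $0<\delta_n\to0$ and $N_n\in\mathbb N$ satisfy $\log N_n=o(\log(1/\delta_n))$, then*

$$\max_{j\leqslant N_n}\rho_j(\delta_n)\to0.$$

*Proof* (i) A minimizer exists by Lemma 5(i). Any two minimizers belong to $\mathcal T_j(\delta)$ for every $\delta>0$. Letting $k\to\infty$ through multiples of $3$ in (7), we see that all $\theta_i$ agree on them. By (4), they coincide. If $A\in\mathcal F$ and $A\preceq^mM_j$, then $A$ is also a minimizer, so $A=M_j$.

(ii) Let $A\in\mathrm{Min}(\mathcal F)$. Along a suitable subsequence, $Z_j\to A$ and $M_j\to M\in\mathcal F$. From $J_j(M_j)\leqslant J_j(A)$ and (6), we obtain $q(M_j,Z_j)\leqslant h(A,Z_j)+4/j$. Along this subsequence,

$$q(M,A)\leqslant h(M,M_j)+q(M_j,Z_j)+h(Z_j,A)\to0.$$

Thus $M\preceq^mA$, and minimality gives $M=A$.

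(iii) For large $n$, let $k_n$ be the least multiple of $3$ with

$$k_n\geqslant\max\bigl\{\log_2N_n,\sqrt{\log(1/\delta_n)}\bigr\}.$$

Then $k_n\to\infty$ and $k_n=o(\log(1/\delta_n))$. By Definition 2(b), $\log(c/r_{jk})=O(k)$ uniformly for $j\leqslant2^k$. Hence $\delta_n\leqslant r_{jk_n}/c$ for all $j\leqslant N_n$ when $n$ is large.

Suppose the assertion fails. Along a subsequence there are $j_n\leqslant N_n$ and $B_n\in\mathcal T_{j_n}(\delta_n)$ with $h(B_n,M_{j_n})\geqslant\varepsilon>0$. Since $\operatorname{dist}(B_n,\mathcal F)\leqslant\delta_n$, we may assume that $B_n\to A$ and $M_{j_n}\to A'$, where $A,A'\in\mathcal F$. Inequality (7) with $k=k_n$ gives $\theta_i(A)=\theta_i(A')$ for every $i$. By (4), $A=A'$, which is a contradiction. ∎

We now consider the perturbed scalar problems

$$(\mathrm P_{n,j})\qquad\operatorname{Min}J_j(F_n(x))\quad\text{s.t. }x\in S_n.$$

Since $J_j\geqslant0$, they have $\delta$-minimizers for every $\delta>0$. The next theorem is our main convergence result.

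**Theorem 2** *Let $S$ be compact, let $F$ be $h$-continuous on $S$, and let $(Z_j)$ be a reference sequence for $\mathcal F$. Fix a realization in $\Omega_{\mathcal F}$, and suppose that the following conditions hold:*

(a) *$(\mathrm P_n)$ $h$-converges to $(\mathrm P)$;*

(b) *$0<\delta_n\to0$ and $H(\mathcal F_n,\mathcal F)\leqslant\delta_n$ for large $n$;*

(c) *$N_n\to\infty$ and $\log N_n=o(\log(1/\delta_n))$;*

(d) *$X_{n,j}$ is a nonempty set of $\delta_n$-minimizers of $(\mathrm P_{n,j})$.*

*Put $X_n:=\bigcup_{j\leqslant N_n}X_{n,j}$. Then the following assertions hold:*

(i) *For every $j$,*
$$\emptyset\neq\mathrm{Ls}_n(X_{n,j})\subseteq\{x\in S:F(x)=M_j\}\subseteq\mathrm{Eff}(\mathcal F).$$

(ii) *$H\bigl(\{F_n(x):x\in X_n\},\ \operatorname{cl}\mathrm{Min}(\mathcal F)\bigr)\to0$.*

(iii) *$\mathrm{SEff}(\mathcal F)\subseteq\mathrm{Li}(X_n)\subseteq\mathrm{Ls}(X_n)\subseteq\{x\in S:F(x)\in\operatorname{cl}\mathrm{Min}(\mathcal F)\}$.*

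(iv) *If $F$ is injective on $S$, then $\mathrm{Li}(X_n)=\mathrm{Ls}(X_n)=\operatorname{cl}\mathrm{Eff}(\mathcal F)$.*

*Proof* For large $n$, every $x\in X_{n,j}$ satisfies $F_n(x)\in\mathcal T_j(\delta_n)$. Therefore

$$h(F_n(x),M_j)\leqslant\rho_j(\delta_n).\tag{10}$$

(i) The upper limit is a nonempty subset of $S$ by Definition 1(a), (b). At each of its points, $F$ takes the value $M_j$, by (10), Theorem 1(iii) and Definition 1(c). This value is minimal by Theorem 1(i).

(ii) By (10) and Theorem 1(iii), the distance $H$ between $\{F_n(x):x\in X_n\}$ and $\{M_1,\dots,M_{N_n}\}$ tends to zero. The latter families converge to the compact family $\operatorname{cl}\mathrm{Min}(\mathcal F)$ by Theorem 1(ii).

(iii) The last inclusion follows from (ii) and Definition 1. Let $x\in\mathrm{SEff}(\mathcal F)$. By (ii), there are $x_n\in X_n$ with $F_n(x_n)\to F(x)$. Every cluster point $u$ of $(x_n)$ lies in $S$ and satisfies $F(u)=F(x)$, so $u=x$. The sequence eventually lies in a compact set, and hence $x_n\to x$.

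(iv) Here $F$ is a homeomorphism of $S$ onto $\mathcal F$, and $\mathrm{SEff}(\mathcal F)=\mathrm{Eff}(\mathcal F)$. Since $\mathrm{Li}(X_n)$ is closed, the assertion follows from (iii). ∎

**Remark 3** By Lemma 1, condition (a) already implies the compactness of $S$, the continuity of $F$ and the existence of numbers $\delta_n$ as in (b). The perturbations and the sets $X_{n,j}$ may depend on the realization, and each $X_{n,j}$ may be a single point. If $Y$ is separable, the functions $J_j$ can be chosen without reference to the problem. In Example 1, the theorem gives convergence of $X_n$ to $\{-1\}\cup[0,1]$.

Under the convergence assumption of [10], the upper bound in (iii) is contained in that of (1).

**Corollary 1** *Suppose that $(\mathrm P_n)$ $d_\tau$-converges to $(\mathrm P)$, and equip $Y$ with $\|\cdot\|_e$. Then $(\mathrm P_n)$ $h$-converges to $(\mathrm P)$, and*

$$\{x\in S:F(x)\in\operatorname{cl}\mathrm{Min}(\mathcal F)\}\subseteq\mathrm{WEff}(\mathcal F).$$

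*In particular, the sets $X_n$ of Theorem 2 satisfy (1) in place of $W_n$.*

*Proof* The values remain compact in the new norm, and $h(A,B)\leqslant d_\tau(A,B)$ whenever $d_\tau(A,B)<1$. This gives $h$-convergence.

Let $u_i\in\mathrm{Eff}(\mathcal F)$ and $h(F(u_i),F(x))\to0$. By Lemma 1, we may assume that $u_i\to u\in S$ and $d_\tau(F(u_i),F(u))\to0$. Then $F(u)=F(x)$, so $F(u_i)=F(x)+y_i$ for large $i$, with $\|y_i\|_e\to0$. If some $A\in\mathcal F$ satisfied $A\prec^mF(x)$, it would satisfy $A\prec^mF(u_i)$ for large $i$. This is impossible. ∎

**Remark 4** The domination property assumed in [10] says that every member of $\mathcal F_n$ lies above a minimal one. In that case Lemma 5(i) allows us to choose $X_n\subseteq\mathrm{Eff}(\mathcal F_n)\subseteq W_n$. Thus Theorem 2 also extends the first inclusion of (1), for the original sets $W_n$, to Hausdorff convergence. Example 1 shows that the last inclusion has no such extension for $W_n$.

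**Remark 5** No realization satisfies the conclusions of Theorem 1 for all compact families. The reason is the classical obstruction to continuous selection on a circle (see [17]). Let $A_t:=\{se:\cos t\leqslant s\leqslant3+\sin t\}$. Such a realization would select one member of $\{A_t,A_{t+\pi}\}$ continuously in $t\in\mathbb R$. The set of $t$ for which $A_t$ is selected would be open and closed, and would contain exactly one of $0$ and $\pi$. This contradicts the connectedness of $\mathbb R$.

## 5 Rate of Convergence of Solution Sets

Let $Y=\mathbb R^d$ with the Euclidean norm, and fix $R>0$ and a universal reference sequence. Let $\mathcal C_R$ be the family of nonempty compact subsets of the closed ball of radius $R$ about the origin. We construct a test system that works for all problems with values in $\mathcal C_R$.

Since $K$ is closed and pointed, there is a linear functional $\ell$ with $\ell(v)\geqslant\|v\|$ on $K$. Put $\Gamma:=[-R-1,R+1]^d$ and

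$$\mu(A):=\min_{a\in A}\ell(a),\qquad\mu_y(A):=\mu(A)+\operatorname{dist}(y,A)\quad(y\in\Gamma).$$

If $B-v\subseteq A$ with $v\in K$, then $\mu(A)\leqslant\mu(B)-\ell(v)$ and $\operatorname{dist}(y,A)\leqslant\operatorname{dist}(y,B)+\|v\|$. Hence $\mu$ and $\mu_y$ are $m$-increasing. Choose $\kappa\geqslant1+\|\ell\|$ such that all these functions are bounded in absolute value by $\kappa/2$ on $\mathcal C_R$.

For $k$ not divisible by $3$, let $f^k$ have the components $\operatorname{clip}(1/2+\mu/\kappa)$ and $\operatorname{clip}(1/2+\mu_y/\kappa)$, $y\in\Gamma_k$, where $\Gamma_k$ is defined as follows.

- If $k\equiv1\pmod3$, it is the grid in $\Gamma$ with $2^k$ equal subdivisions of each edge. Then $\nu_k=O(2^{kd})$.
- If $k\equiv2\pmod3$, it is the part lying on $\partial\Gamma$ of the grid with $2^{\lceil k/2\rceil}$ equal subdivisions of each edge. Then $\nu_k=O(2^{k(d-1)/2})$.

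Together with Definition 2(c), this defines a test system. Probing a convex set from a coarse net on a surrounding surface is an idea of Dudley [18].

**Lemma 6** *There is a constant $C_0$ such that*

$$h(A,A')\leqslant C_0\bigl(\|f^k(A)-f^k(A')\|_\infty+2^{-k}\bigr)$$

*for all $A,A'\in\mathcal C_R$ if $k\equiv1\pmod3$, and for all convex $A,A'\in\mathcal C_R$ if $k\equiv2\pmod3$.*

*Proof* Write $u_A:=\operatorname{dist}(\cdot,A)$. Clipping has no effect on $\mathcal C_R$, so

$$|u_A(y)-u_{A'}(y)|\leqslant2\kappa\|f^k(A)-f^k(A')\|_\infty\qquad(y\in\Gamma_k).\tag{11}$$

We have $h(A,A')=\max_\Gamma|u_A-u_{A'}|$, and $u_A-u_{A'}$ is $2$-Lipschitz. This proves the first case.

Let $A\neq A'$ be convex. By symmetry, assume that $h(A,A')=\|a-a'\|$, where $a\in A$ and $a'$ is its projection onto $A'$. The ray from $a'$ through $a$ meets $\partial\Gamma$ at a point $y$ beyond $a$. The projection of $y$ onto $A'$ is also $a'$. Therefore

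$$h(A,A')=\|y-a'\|-\|y-a\|\leqslant u_{A'}(y)-u_A(y).\tag{12}$$

Write $y=\sum_it_iy_i$ as a convex combination of the vertices $y_i\in\Gamma_k$ of a grid cell in a facet of $\Gamma$. Then $\|y_i-y\|^2\leqslant C_12^{-k}$, where $C_1$ depends only on $d$ and $R$. Let $\bar a$ be the projection of $y$ onto $A$. Since $\|y-\bar a\|\geqslant1$,

$$u_A(y_i)\leqslant\|y_i-\bar a\|\leqslant u_A(y)+\Bigl\langle\frac{y-\bar a}{\|y-\bar a\|},y_i-y\Bigr\rangle+\frac12\|y_i-y\|^2.$$

Averaging gives $\sum_it_iu_A(y_i)\leqslant u_A(y)+C_12^{-k}$. Convexity gives $u_{A'}(y)\leqslant\sum_it_iu_{A'}(y_i)$. Combining these two inequalities with (11) and (12) completes the proof. ∎

**Theorem 3** *Let $\mathcal F\subseteq\mathcal C_R$ be compact, and use the test system above. Let $\alpha=1/(d+1)$, or let $\alpha=2/(d+1)$ if all members of $\mathcal F$ are convex. For every realization in $\Omega_{\mathcal F}$ and every $j$, there is a constant $C_j$ such that*

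$$\rho_j(\delta)\leqslant C_j\bigl(\delta\log^4(1/\delta)\bigr)^\alpha$$

*for all sufficiently small $\delta>0$. In particular, under the conditions of Theorem 2,*

$$\sup_{x\in X_{n,j}}h(F_n(x),M_j)=O\Bigl(\bigl(\delta_n\log^4(1/\delta_n)\bigr)^\alpha\Bigr).$$

*The perturbed values need not be convex in either case.*

*Proof* Use the indices $k\equiv1\pmod3$ in the first case and $k\equiv2\pmod3$ in the second. Along them, $L_k=O(k2^{k/\alpha})$. Hence there is $a_j>0$ with $r_{jk}/c\geqslant a_jk^{-4}2^{-k/\alpha}$.

For small $\delta$, choose the largest such index $k$ with $\delta\leqslant a_jk^{-4}2^{-k/\alpha}$. As $\delta\to0$, we have $k\to\infty$ and $k=O(\log(1/\delta))$. Since the inequality fails for $k+3$,

$$2^{-k}=O\Bigl(\bigl(\delta\log^4(1/\delta)\bigr)^\alpha\Bigr).$$

Let $B\in\mathcal T_j(\delta)$ and choose $A\in\mathcal F$ with $h(A,B)\leqslant\delta$. For small $\delta$, inequality (7) applies to $B$ and $M_j$, and gives $\|f^k(A)-f^k(M_j)\|_\infty\leqslant\delta+2^{-k}$. Applying Lemma 6 to $A$ and $M_j$, we obtain

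$$h(B,M_j)\leqslant\delta+C_0(\delta+2^{1-k}).$$

Since $\alpha\leqslant1$, this proves the first estimate. The second follows from (10). ∎

We next show that the exponents are optimal. The obstruction applies to every way of choosing weak minimal values, including choices made with full knowledge of the limit problem.

**Theorem 4** *Let $\chi:(0,1)\to(0,\infty)$, and suppose that one of the following conditions holds as $\delta\to0$:*

(a) *$Y=\mathbb R^d$ and $\chi(\delta)=o(\delta^{1/(d+1)})$;*

(b) *$Y=\mathbb R^d$, $d\geqslant2$, and $\chi(\delta)=o(\delta^{2/(d+1)})$;*

(c) *$Y$ is infinite-dimensional and $\chi(\delta)\to0$.*

*Then there exist a compact set $S\subseteq\mathbb R$, continuous maps $F,F_n:S\to\mathcal C(Y)$ and numbers $\delta_n\in(0,1)$ with*

$$\sup_{x\in S}h(F_n(x),F(x))\leqslant\delta_n\to0,$$

*such that, with $S_n=S$,*

$$\limsup_{n\to\infty}\frac{h(B_n,M)}{\chi(\delta_n)}=\infty$$

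*for every choice of $B_n\in\mathrm{WMin}(\mathcal F_n)$ and every $M\in\mathcal C(Y)$. In case (b), all values are convex.*

*Proof* We first find numbers $0<\varepsilon_k\leqslant1/k$ and even integers $l_k\geqslant16$ with

$$\chi(2\varepsilon_k/l_k)\leqslant\varepsilon_k/k.\tag{13}$$

We also construct compact sets $A(t)$, indexed by arrays $t=(t_{k,i})$ with $k\in\mathbb N$, $0\leqslant i<l_k$ and $t_{k,i}\in[0,\varepsilon_k]$, such that

$$t\leqslant t'\ \Rightarrow\ A(t)\subseteq A(t'),\qquad h(A(t),A(t'))=\sup_{k,i}|t_{k,i}-t'_{k,i}|.\tag{14}$$

*Cases (a) and (c).* Take disjoint open balls $U_k\subseteq Y\setminus\{0\}$ with $\sup_{y\in U_k}\|y\|\to0$. Inside $U_k$ choose $l_k$ disjoint open balls of radius $2\varepsilon_k$, with centres $y_{k,i}$.

In case (a), for all small $\varepsilon_k$ we can take $l_k\geqslant a_k\varepsilon_k^{-d}$, where $a_k>0$ depends only on $U_k$. Then $2\varepsilon_k/l_k\leqslant(2/a_k)\varepsilon_k^{d+1}$, so (13) holds when $\varepsilon_k$ is small enough. In case (c), Riesz's lemma allows arbitrarily large $l_k$ for a fixed small $\varepsilon_k$, and again (13) can be met. Put

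$$A(t):=\{0\}\cup\bigcup_{k,i}[y_{k,i},\,y_{k,i}+t_{k,i}e].$$

This set is compact. Monotonicity and the upper bound for $h$ in (14) are clear. The lower bound follows from $\operatorname{dist}(y_{k,i}+\varepsilon_ke,A(t))=\varepsilon_k-t_{k,i}$.

*Case (b).* Take disjoint nonempty relatively open subsets $U_k$ of the unit sphere. Choose unit vectors $y_{k,i}$ such that the caps

$$\{u:\|u\|=1,\ (1+\varepsilon_k)\langle u,y_{k,i}\rangle>1\}$$

are disjoint and lie in $U_k$. Each cap lies within distance $\sqrt{2\varepsilon_k}$ of its centre. For small $\varepsilon_k$ we can therefore take $l_k\geqslant a_k\varepsilon_k^{-(d-1)/2}$, and (13) can be met as before. Let $A(t)$ be the closed convex hull of the unit ball and all the points $(1+t_{k,i})y_{k,i}$. Monotonicity and the upper bound in (14) are again clear. The support function of $A(t)$ at $y_{k,i}$ equals $1+t_{k,i}$, which gives the lower bound.

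*The problems.* Let $S:=\prod_k\mathbb Z/l_k\mathbb Z$, identified homeomorphically with a Cantor set in $\mathbb R$. Let $[a]_k\in\{0,\dots,l_k-1\}$ denote the residue of $a$ modulo $l_k$. Put

$$\eta_k:=\varepsilon_k/l_k,\qquad t_{k,i}(x):=\eta_k[i+x_k]_k,\qquad F(x):=A(t(x)).$$

The map $F$ is continuous by (14), since $\varepsilon_k\to0$. If $r:=[x'_k-x_k]_k\neq0$, then $[i+x'_k]_k-[i+x_k]_k$ takes both values $r$ and $r-l_k$ as $i$ varies. Consequently,

$$x_k\neq x'_k\quad\Longrightarrow\quad h(F(x),F(x'))\geqslant\varepsilon_k/2.\tag{15}$$

For $n\in\{2k-1,2k\}$, let $\mathbf 1_k$ be the array equal to one in row $k$ and zero elsewhere. Define $\delta_n:=2\eta_k$ and

$$F_n(x):=\begin{cases}A(t(x)+\eta_k\mathbf 1_k)-\eta_ke,&\text{if }x_k\equiv n\pmod2,\\ F(x),&\text{otherwise.}\end{cases}$$

These maps are continuous, and $h(F_n(x),F(x))\leqslant\delta_n$.

Suppose that $x_k\not\equiv n\pmod2$. Obtain $x'$ from $x$ by replacing $x_k$ with $x_k-1$. Since $l_k$ is even, $x'_k\equiv n\pmod2$. Since $[a-1]_k+1\geqslant[a]_k$ for every $a$, we have $t(x')+\eta_k\mathbf 1_k\geqslant t(x)$. Thus $F_n(x)-\eta_ke\subseteq F_n(x')$, and so $F_n(x')\prec^mF_n(x)$. Every weak efficient solution of $(\mathrm P_n)$ therefore satisfies $x_k\equiv n\pmod2$.

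It now follows from (15) that

$$h(B_{2k-1},B_{2k})\geqslant\varepsilon_k/2-4\eta_k\geqslant\varepsilon_k/4.$$

For one of the indices $n\in\{2k-1,2k\}$ we have $h(B_n,M)\geqslant\varepsilon_k/8$. By (13), $h(B_n,M)/\chi(\delta_n)\geqslant k/8$, which proves the theorem. ∎

**Remark 6** In cases (a) and (b), the problems $(\mathrm P_{n,j})$ have exact solutions, and these are efficient by Lemma 5. Hence neither exponent in Theorem 3 can be increased in the dimensions stated. Case (c) shows that Theorem 2 admits no universal rate in infinite dimensions. Unlike the Lipschitz estimates for scalarizing functionals in [7], Theorem 3 bounds the displacement of the minimizing set itself.

## 6 Conclusion

For compact-valued problems whose feasible sets converge within a compact set, random monotone scalarization yields almost sure stability under Hausdorff convergence. The setting of [10], by contrast, permits only translations of the values. The limit in the image space is exactly the closure of the family of minimal values. In $\mathbb R^d$, the critical Hölder exponent for each scalar problem is $1/(d+1)$, and it is $2/(d+1)$ for convex-valued limit problems when $d\geqslant2$. We do not claim that the logarithmic factor is optimal, and we have not addressed the cost of solving the scalar problems.
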